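# Scheduling n×n Input-Queued Switches from Request Bits: Optimal Worst-Case Backlog under Adversarial Traffic and Output Pauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical switch arbiters see one request bit per queue, which says whether the queue is empty. We determine how much backlog this restriction costs in an $n\times n$ input-queued switch whose outputs may be paused, under adversarial traffic with burstiness $\sigma$ and a fraction $\varepsilon$ of spare slots. With queue lengths, the backlog can be kept at $O(\sigma n^3/\varepsilon)$. With request bits, we prove that the optimal worst-case backlog is $\sigma n^{\Theta(1/\varepsilon)}$ whenever $\sigma\ge4$, $\varepsilon\le1/20$ and $n\ge\varepsilon^{-4}$. The upper bound is attained by a deterministic algorithm that knows only $n$, $\sigma$ and $\varepsilon$. The lower bound allows unlimited memory, and also randomization if the adversary is adaptive. Without pauses, the upper bound gives 100% throughput for all leaky-bucket traffic, and the lower bound holds for a linear holding cost with two distinct coefficients. The case of equal costs without pauses remains open.

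## 1 Introduction

An input-queued switch must choose a matching of its inputs to its outputs in every time slot. The information available for this choice is a basic design constraint. Arbiters such as PIM [1] and iSLIP [9] receive only a *request bit* from each queue, whereas the policies with the strongest guarantees read queue lengths or packet time stamps.

Most earlier work on this gap concerns throughput. Max-weight scheduling is throughput optimal for stochastic traffic [10, 16], and has corresponding guarantees with time-varying links [17] and adversarial traffic [2]. Request bits suffice to compute a maximal matching, which guarantees half of the capacity [4]. Even maximum size matching can be unstable, however [7, 10], and broad classes of priority rules need a speedup [11]. Mohan, Gopalan and Kumar [12] gave throughput-optimal request-bit policies for i.i.d. traffic on paths and clusters of cliques, and raised the question of more general networks. None of these results identifies the best delay attainable from request bits in a general switch.

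Our starting point is the work of Lu, Squillante and Suk [8] on fluid switches with constant arrival rates and linear costs. They propose maximizing the cost-weighted outflow, subject to serving no empty queue faster than its arrival rate. This rule sees the state only through the set of empty queues, yet it is stable where the greedy $c\mu$-rule is not. It does use the arrival rates. This raises two questions. Can a packet switch carry out such a rule when the rates are unknown or changing? What delay can any such rule achieve? We do not rely on the optimality claim in [8].

In this paper, we answer both questions in an adversarial model in the tradition of [3]. The model allows outputs to be paused, as happens under flow control or strict-priority traffic. We show that the length of a queue's current busy period can replace its queue length in max-weight scheduling, provided the weight grows slowly enough. This gives stability for all feasible traffic, and a rate-free approximation of the rule in [8]. Our main result is that, in the parameter range stated above, the best backlog guarantee obtainable from request bits is
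$$\sigma\, n^{\Theta(1/\varepsilon)}.$$
Queue lengths are therefore unnecessary for throughput, but they are worth a factor exponential in $1/\varepsilon$ in backlog.

Both bounds concern packets that move unseen: the adversary feeds one nonempty queue while the scheduler serves another. For the lower bound, such moves merge many queues into one, and an entropy potential shows that spare slots cannot undo the merging until the backlog is huge. For the upper bound, we design weights that rise very little, on average, while a packet waits. Obtaining the right exponent requires prices on ports as well as weights on queues.

Several ingredients have precedents. Slowly varying weights appear in [15], port weights in [6], leveled matchings in [14], and geometric time scales for adversarial prediction in [5]. Hiding a large job among small ones is standard in nonclairvoyant scheduling [13]. Weinard [18] proved exponential queue bounds for a different restriction, namely local multi-hop priority rules without timekeeping.

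Section 2 defines the models and the control problem. Section 3 states our algorithms and results, and Section 4 proves them. Section 5 concludes.

## 2 Mathematical Models

We first fix notation. We then describe the switch and its traffic, and formulate the control problem.

### 2.1 Technical Preliminaries

Let $n\ge2$. A queue $e=(i,j)$ is an edge joining input $i$ to output $j$. Inputs and outputs are called *ports*, and $e\ni v$ means that $v$ is a port of $e$. We identify a matching with its incidence vector. For a nonnegative weight vector $w$, let $H(w)$ be the maximum weight of a matching.

For a sequence $(a_t)$ and an interval $I$ of slots, write $a(I)=\sum_{t\in I}a_t$. Throughout, $\sigma$ is a positive integer and $0<\varepsilon<1$. Constants in asymptotic notation are absolute unless stated otherwise.

### 2.2 Switch Model

The switch starts empty. At the beginning of slot $t=1,2,\dots$, a vector $a_t$ of packets arrives, after which the queue lengths are $Q_t$. Some outputs may be *paused* for the slot. The scheduler then serves a matching $s_t$ of nonempty queues that uses no paused output, so that
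$$Q_{t+1}=Q_t-s_t+a_{t+1}.$$

A *request scheduler* chooses $s_t$ from the current and past pauses, the current and past bits $\mathbf 1\{Q_t(e)>0\}$, and its own earlier decisions. It may use unlimited memory, unlimited computation and private randomness. It does not observe arrivals or queue lengths.

### 2.3 Traffic Model

**Definition 2.1.** A sequence of arrivals and pauses is *$(\sigma,\varepsilon)$-feasible* if there are reference matchings $x_t$ that avoid the paused outputs, and a set $\mathbb S$ of *spare slots*, such that:

1. in each spare slot, $x_t=0$ and no output is paused;
2. $a(I)(e)\le x(I)(e)+\sigma$ for every queue $e$ and interval $I$;
3. $|\mathbb S\cap I|\ge\varepsilon|I|-\sigma$ for every interval $I$.

Thus a clairvoyant schedule keeps every queue short while leaving a fraction $\varepsilon$ of the slots unused. The scheduler is told neither $x$ nor $\mathbb S$. The definition includes ordinary leaky-bucket traffic, by a standard frame argument (see [19]).

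**Proposition 2.2.** *Suppose there are no pauses, and every port receives at most $\rho|I|+\sigma_0$ packets in every interval $I$, where $0\le\rho<1$ and $\sigma_0\ge1$. Then the traffic is $(\sigma,\varepsilon)$-feasible with $\varepsilon=(1-\rho)/2$ and $\sigma=2\lceil\sigma_0/\varepsilon\rceil$.*

### 2.4 Optimal Control Problem

An *adversary* generates traffic, every realization of which is $(\sigma,\varepsilon)$-feasible. It may randomize and may observe the scheduler's past decisions. We study
$$\mathcal B(n,\sigma,\varepsilon)=\inf_{\text{request schedulers}}\ \sup_{\text{adversaries}}\ \sup_t\ \mathbb E\|Q_t\|_1 .$$

Given weights $w_t\ge0$ that vanish on empty queues, *max-weight scheduling* serves a heaviest matching among those that avoid the paused outputs. The usual quadratic drift argument provides our benchmark.

**Proposition 2.3.** *Under $(\sigma,\varepsilon)$-feasible traffic, max-weight scheduling with $w_t=Q_t$ satisfies $\|Q_t\|_1=O(\sigma n^3/\varepsilon)$ for all $t$.*

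## 3 Optimal Control

We begin with a simple stable request scheduler. We then give the algorithm with the optimal order of exponent, the matching lower bound, and the consequences for linear costs.

### 3.1 Busy-Period Weights

The *age* of a queue is the length of its current busy period. Formally, $B_0(e)=0$ and
$$B_t(e)=\begin{cases}B_{t-1}(e)+1&\text{if }Q_t(e)>0,\\0&\text{otherwise.}\end{cases}$$
A request scheduler can compute the ages. An old queue need not hold many packets, or any old packet.

**Proposition 3.1.** *Under $(\sigma,\varepsilon)$-feasible traffic, max-weight scheduling with $w_t(e)=\ln(1+B_t(e))$ keeps all ages and queue lengths at most $\exp(O(\sigma n^2/\varepsilon))$.*

This policy has no parameters. By Proposition 2.2, it is stable for leaky-bucket traffic at every load below one.

### 3.2 Control Algorithm

Set
$$h=\lceil1200/\varepsilon\rceil,\qquad \theta=1+1/h,\qquad J=\lceil h\log_2n\rceil,$$
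and define two sequences of thresholds,
$$b_i=\sigma(4n)^i\quad(0\le i\le h),\qquad T_j=2^{j+1}b_h\quad(1\le j\le J).$$
The first sequence determines a ramp from 0 to 1:
$$\varphi(b)=\frac1h\,\bigl|\{i:1\le i\le h,\ b\ge b_i\}\bigr|.$$

The second sequence determines port prices. A *level-$j$ reservation*, made for queue $e$ in slot $t$, holds both ports of $e$ during slots $t,\dots,t+T_j-1$, even if $e$ empties. Reservations only set prices and do not restrict service.

**Algorithm 1.** In slot $t$:

1. Update the ages and release the expired reservations.
2. For $j=J,J-1,\dots,1$, if $T_j$ divides $t$, repeat the following while possible. Pick a queue $e$ with $B_t(e)\ge T_j$ whose two ports are not held, and make a level-$j$ reservation for it.
3. Set $y_t(v)=\theta^j$ if port $v$ is held at level $j$, and $y_t(v)=1$ if it is not held. Set $Y_t(e)=\max_{v\in e}y_t(v)$.
4. Apply max-weight scheduling with $w_t(e)=Y_t(e)\,\varphi(B_t(e))$.

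**Theorem 3.2.** *Under every $(\sigma,\varepsilon)$-feasible traffic, Algorithm 1 keeps every age, every packet delay and the total backlog at most*
$$\sigma(2n)^{3h}=\sigma n^{O(1/\varepsilon)}.$$

### 3.3 Lower Bound

Define
$$k=\lfloor1/\varepsilon\rfloor,\qquad M=\frac{n}{60k\ln n},\qquad \beta=\frac{\sigma M^{k-10}}{2k}.$$

**Theorem 3.3.** *Suppose $\sigma\ge4$, $k\ge11$ and $M\ge2$. For every request scheduler there is an adversary, using output pauses, such that*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|Q_t\|_1\ge\beta.$$
*If the scheduler is deterministic, then some fixed feasible traffic has $\limsup_T T^{-1}\sum_{t\le T}\|Q_t\|_1\ge\beta$.*

For fixed $\varepsilon$, the bound is $\sigma n^{k-10-o(1)}$ as $n\to\infty$. For $k=\lfloor n/(120\ln n)\rfloor$ and large $n$, it is $\sigma2^{\Omega(n/\log n)}$. Combining the two theorems gives our main result.

**Corollary 3.4.** *If $\sigma\ge4$, $\varepsilon\le1/20$ and $n\ge\varepsilon^{-4}$, then $\mathcal B(n,\sigma,\varepsilon)=\sigma n^{\Theta(1/\varepsilon)}$.*

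### 3.4 Relationship with Flow Maximization and Linear Costs

Let $\lambda$ be a doubly substochastic rate matrix, and let $c$ be a cost vector. For a set $\mathbb L$ of nonempty queues, the flow maximization problem of [8] has value
$$F(\mathbb L)=\max\{c\cdot x:\ x\text{ doubly substochastic},\ x(e)\le\lambda(e)\text{ for }e\notin\mathbb L\}.$$
The ramp alone attains this value to any desired accuracy, without knowledge of $\lambda$. In the next statement, $h$ is any positive integer.

**Proposition 3.5.** *Suppose there are no pauses, $0<c(e)\le1$, and $\bigl|a(I)(e)-\lambda(e)|I|\bigr|\le\sigma$ for all $e$ and $I$. Apply max-weight scheduling with $w_t(e)=c(e)\varphi(B_t(e))$. If every queue of $\mathbb L$ is nonempty throughout an interval $I$, then*
$$\sum_{t\in I}c\cdot s_t\ \ge\ \Bigl(F(\mathbb L)-\frac{6n}{h}\Bigr)|I|-O(n^2b_h).$$

When the rates vary, no request scheduler comes close to the optimal linear cost for all cost vectors, even without pauses. Here the cost of slot $t$ is $c\cdot(Q_t-s_t)$, the cost of the packets left waiting.

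**Theorem 3.6.** *Under the hypotheses of Theorem 3.3, there is a cost vector with entries in $\{1,\Gamma\}$, where $\Gamma$ depends on $n,\sigma,\varepsilon$, with the following property. For every request scheduler there is an adversary that never pauses an output and forces*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,c\cdot(Q_t-s_t)\ge\beta .$$
*On every realization of this traffic, a fixed online scheduler that sees queue lengths has cost $O(\sigma n^3/\varepsilon)$ in every slot.*

## 4 Proofs of Main Results

We first record two consequences of feasibility.

In an interval $I$, a queue receives at most $|I|+\sigma$ packets, and a port receives at most $|I|+n\sigma$. A queue of age at most $b$ holds only packets from the last $b$ slots. Hence, for every queue $e$ and port $v$,
$$Q_t(e)\le B_t(e)+\sigma,\qquad \sum_{e\ni v:\,B_t(e)\le b}\bigl(Q_t(e)+\sigma\bigr)\le b+2n\sigma. \tag{1}$$

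Next, let $V_0=0$ and $V_t=(V_{t-1}+a_t-x_t)^+$. Condition 2 of Definition 2.1 gives $0\le V_t(e)\le\sigma$. Put $Z_t=Q_t-s_t+\sigma\mathbf 1-V_t$, where $Q_0=s_0=0$. Then, coordinatewise,
$$0\le Q_t-s_t\le Z_t\le Q_t-s_t+\sigma\mathbf 1,\qquad Z_t-Z_{t-1}\le x_t-s_t. \tag{2}$$

### 4.1 Proof of Proposition 2.2

Divide time into frames of length $\ell=\lceil\sigma_0/\varepsilon\rceil$. The arrivals in one frame form a bipartite multigraph of maximum degree at most $\rho\ell+\sigma_0\le(1-\varepsilon)\ell$. By König's edge-coloring theorem, they can be served in at most that many slots of the next frame. Declare the remaining slots spare.

This reference schedule leaves at most $2\ell$ packets in each queue, which gives condition 2. Every interval $I$ contains at least $|I|/\ell-2$ whole frames, which gives condition 3. ∎

### 4.2 Proof of Proposition 2.3

Since $V_{t-1}(e)+a_t(e)\le\sigma+1$, each coordinate of $Z_{t-1}-Q_t$ lies in $[-1,\sigma]$. By (2),
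$$\|Z_t\|_2^2-\|Z_{t-1}\|_2^2\le2Z_{t-1}\cdot(x_t-s_t)+2n\le2Q_t\cdot(x_t-s_t)+6n\sigma.$$
The product $Q_t\cdot(x_t-s_t)$ is nonpositive, and is at most $-\|Q_t\|_\infty$ in a spare slot.

Let $W=3n\sigma/\varepsilon$. Given $t$, let $t_0\le t$ be the last time with $\|Q_{t_0}\|_\infty<W$. Summing over $(t_0,t]$ and using condition 3 gives
$$\|Z_t\|_2^2\le n^2(W+\sigma)^2+2W\sigma.$$
Finally, $\|Q_t\|_1\le n\|Z_t\|_2+n$. ∎

### 4.3 Proof of Proposition 3.1

The following lemma bounds the weight served in spare slots by the cost of raising weights on waiting packets.

**Lemma 4.1.** *Consider max-weight scheduling with any nonnegative weights that vanish on empty queues. For $I=(t_0,t_1]$,*
$$\sum_{t\in\mathbb S\cap I}H(w_t)\le\sum_e w_{t_0}(e)\bigl(Q_{t_0}(e)+\sigma\bigr)+\sum_{t\in I}\sum_e\bigl(w_t(e)-w_{t-1}(e)\bigr)^+\bigl(Q_t(e)+\sigma\bigr).$$

*Proof.* We have
$$w_t\cdot Z_t-w_{t-1}\cdot Z_{t-1}=w_t\cdot(Z_t-Z_{t-1})+(w_t-w_{t-1})\cdot Z_{t-1}.$$
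By (2), the first term on the right is at most $w_t\cdot(x_t-s_t)$. This is nonpositive, and it equals $-H(w_t)$ in a spare slot. For the second term, use $0\le Z_{t-1}(e)\le Q_t(e)+\sigma$. Now sum over $I$ and discard $w_{t_1}\cdot Z_{t_1}\ge0$. ∎

The weight $\ln(1+B_t(e))$ rises by at most $1/B_t(e)$ in slot $t$. By (1), each slot contributes at most $3\sigma n^2$ to the last sum in the lemma.

Let $W=6\sigma n^2/\varepsilon$. Given $t_1$, let $t_0\le t_1$ be the last time at which all weights are below $W$. Then $H(w_t)\ge W$ on $I=(t_0,t_1]$, so
$$W(\varepsilon|I|-\sigma)\le n^2W\bigl(\exp(W)+2\sigma\bigr)+\tfrac12W\varepsilon|I|.$$
Thus $|I|\le\exp(O(W))$. The ages at $t_1$ are at most $\exp(W)+|I|$, and (1) bounds the queue lengths. ∎

### 4.4 Proof of Theorem 3.2

Write $\varphi_t(e)=\varphi(B_t(e))$, and set $Y_0=1$. Since $0\le\varphi\le1$,
$$(w_t-w_{t-1})^+\le(Y_t-Y_{t-1})^++Y_t\,(\varphi_t-\varphi_{t-1})^+. \tag{3}$$
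We bound the two contributions to Lemma 4.1 separately, and then show that the spare slots pay for both. A *block* is an interval $[mT_1,(m+1)T_1)$ with $m$ an integer. Prices are constant on each block.

**Lemma 4.2.** *For every port $v$ and block $K$,*
$$\sum_{t\in K}\sum_{e\ni v}\bigl(\varphi_t(e)-\varphi_{t-1}(e)\bigr)^+\bigl(Q_t(e)+\sigma\bigr)\le\frac{3T_1}{h}.$$

*Proof.* The ramp rises only when $B_t(e)=b_i$ for some $i\ge1$, and it then rises by $1/h$. Associate with this event the interval $E$ of the last $b_i-b_{i-1}$ slots, during which the age of $e$ lay in $(b_{i-1},b_i]$.

At most $b_{i-1}+\sigma$ packets arrived at $e$ earlier in this busy period. Since $|E|=(4n-1)b_{i-1}$,
$$Q_t(e)+\sigma\le a(E)(e)+3b_{i-1}\le a(E)(e)+|E|/n.$$

The intervals belonging to one queue are disjoint. For events in $K$, they all lie in one interval of length at most $T_1+b_h$. Summing over the $n$ queues at $v$ gives at most $2(T_1+b_h)+n\sigma$. This is at most $3T_1$, because $T_1=4b_h$. ∎

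Old queues always have high prices. Precisely, for $1\le j\le J$,
$$B_t(e)\ge2T_j-1\quad\Longrightarrow\quad Y_t(e)\ge\theta^j. \tag{4}$$
Indeed, at the last multiple $t'\le t$ of $T_j$, the age of $e$ was at least $T_j$. After the level-$j$ pass in slot $t'$, some port of $e$ was therefore held at level at least $j$. That reservation cannot expire before the next multiple of $T_j$.

Define the *mass* of a level-$j$ reservation to be $\theta^jT_j$. Fix $I=(t_0,t_1]$, let $\mu$ be the total mass of the reservations made in $I$, and put $D=n\theta^JT_J$.

**Lemma 4.3.** $\displaystyle\sum_{t\in I}\sum_e\bigl(Y_t(e)-Y_{t-1}(e)\bigr)^+\bigl(Q_t(e)+\sigma\bigr)\le\frac{12\mu}{h}$.

*Proof.* If $Y_t(e)>Y_{t-1}(e)$, then $Y_t(e)=\theta^j$ for a level-$j$ reservation made in slot $t$ at a port of $e$. Charge the increase to that reservation.

The increase is the sum of $\theta^i-\theta^{i-1}\le\theta^j/h$ over those $i\in[1,j]$ with $Y_{t-1}(e)<\theta^i$. By (4), each such $i$ satisfies $B_t(e)<2T_i$. Applying (1) at both ports of the reservation, its total charge is at most
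$$\frac{2\theta^j}{h}\sum_{i=1}^j(2T_i+2n\sigma)\le\frac{2\theta^j}{h}\sum_{i=1}^j3T_i\le\frac{12\,\theta^jT_j}{h}.\qquad∎$$

A queue may empty just after its reservation is made. We therefore pay for each reservation with spare slots from its past.

**Lemma 4.4.** $\displaystyle\sum_{t\in\mathbb S\cap I}H(w_t)\ge\frac{\varepsilon}{32}(\mu-2D)$.

*Proof.* The *window* of a level-$j$ reservation made for $e$ in slot $t$ is $(t-T_j/2,t]$. Throughout this window, the age of $e$ exceeds $T_j/2\ge b_h$. Its weight there is thus at least $\theta^{j-2}\ge\theta^j/2$. This follows from (4) when $j\ge3$, and from $Y\ge1$ when $j\le2$. The window contains at least $\varepsilon T_j/2-\sigma\ge\varepsilon T_j/4$ spare slots.

Discard the reservations made in $(t_0,t_0+T_J]$. They hold their ports within an interval of length $2T_J$, so their total mass is at most $2D$. The windows of the remaining reservations lie in $I$.

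We now make a Vitali-type selection. Process the remaining reservations in order of decreasing level. Keep a reservation unless it shares a port with an already kept one whose window meets its own. In that case, assign it to that kept reservation.

Consider a kept level-$j$ reservation made in slot $t$. It and all reservations assigned to it hold their ports within $(t-T_j/2,\ t+3T_j/2)$. Their levels are at most $j$, and at each of its two ports their holding periods are disjoint. Their total mass is therefore at most $4\theta^jT_j$. It follows that the kept reservations have total mass at least $(\mu-2D)/4$.

In any slot, the queues of the kept reservations whose windows contain that slot form a matching. Consequently,
$$\sum_{t\in\mathbb S\cap I}H(w_t)\ge\sum_{\text{kept}}\frac{\theta^j}{2}\cdot\frac{\varepsilon T_j}{4}\ge\frac{\varepsilon}{32}(\mu-2D).\qquad∎$$

Now we prove the theorem. Suppose some age at time $t_1$ is at least $T_J$. Let $t_0<t_1$ be the last time at which all ages were below $T_J$. By (1), the initial term in Lemma 4.1 is at most $n\theta^J(T_J+2n\sigma)\le2D$.

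For the ramp term in (3), bound $Y_t(e)$ by the sum of its two port prices, and apply Lemma 4.2 to the blocks meeting $I$. These blocks have total length at most $|I|+2T_1$. A reservation active in one of them was either made in $I$, or made earlier and still active at $t_0+1$. Those of the second kind have disjoint ports, so their mass is at most $D$. The ramp contribution is thus at most
$$\frac3h\Bigl(2n(|I|+2T_1)+2\mu+2D\Bigr)\le\frac{6n|I|+6\mu+18D}{h}.$$

Lemmas 4.1, 4.3 and 4.4 now give
$$\frac{\varepsilon}{32}(\mu-2D)\le2D+\frac{18\mu+6n|I|+18D}{h}.$$
Since $18/h\le\varepsilon/64$ and $6/h\le\varepsilon/200$, we obtain
$$\mu\le0.32\,n|I|+192D/\varepsilon. \tag{5}$$

At every multiple of $T_J$ in $I$, all earlier reservations expire and some queue has age at least $T_J$. A level-$J$ reservation is therefore made, and so $\mu\ge\theta^J(|I|-T_J)$. Also $\theta^h\ge2$, which gives $\theta^J\ge n$. Dividing (5) by $\theta^J$ yields
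$$0.68\,|I|\le T_J+192nT_J/\varepsilon.$$

Finally, $T_J\le4\sigma(2n)^{2h}$. Every age at $t_1$ is therefore at most
$$T_J+|I|\le300nT_J/\varepsilon\le nh\sigma(2n)^{2h}.$$
The same bound holds at times when all ages are below $T_J$. A packet leaves within its busy period, so this also bounds delays. By (1), the total backlog is at most $2n^2h\sigma(2n)^{2h}\le\sigma(2n)^{3h}$. ∎

### 4.5 Proofs of Theorems 3.3 and 3.6

One construction proves both theorems. It uses the *light* queues $(1,j)$ for $2\le j\le n$, at most one of which can be served in a slot. Set
$$u=\lfloor\sigma/4\rfloor,\qquad g=\ln M,\qquad R=5uM^{k-10},\qquad \Gamma=kR.$$
Note that $R/k\ge\beta$. To *open* a set of light queues means to pause the outputs of all other light queues.

For Theorem 3.6, give cost $\Gamma$ to the queues $(j,j)$ with $j\ge2$, and cost 1 to all others. Replace each pause of output $j$ by the arrival of one packet at $(j,j)$. The scheduler may then serve $(1,j)$ anyway. We call this a *violation*. It leaves a packet of cost $\Gamma$ waiting. In Theorem 3.3 there are no violations.

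#### The traffic

Slots divisible by $k$ are spare, with no arrivals and no pauses. All other slots are *working* slots. The adversary runs successive phases, each beginning at a working slot. It selects the first applicable phase below, according to the light queue lengths left by the preceding slot.

**Wait.** If the total light backlog exceeds $R$, open no queue and add no light packet for one slot.

**Seed.** If two light queues each hold at most $u$ packets, add $4u$ packets to each. Open these two queues for $4u$ working slots. Then open only the one that is now shorter for another $4u$ working slots.

**Merge.** Otherwise, choose a set $G$ of light queues whose lengths $q_i$ all exceed $u$ and satisfy
$$U:=\sum_{i\in G}q_i\ \ge\ 55M\bar q,\qquad\text{where }\bar q=\max_{i\in G}q_i. \tag{6}$$
Secretly choose a target $z\in G$ with probability $q_z/U$. In each working slot, open $G$ and add one packet to $z$. End the phase as soon as $z$ has been served $q_z$ times or $U$ working slots have passed.

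A set satisfying (6) always exists. At least $n-2$ light queues are longer than $u$. Sort their lengths increasingly, and let $U_i$ be the partial sums. If no prefix satisfied (6), then $U_{i-1}<(1-1/(55M))U_i$ for every $i$. Since $M\ge2$ forces $n\ge36$, this would give
$$U_{n-2}>u\exp\Bigl(\frac{n-3}{55M}\Bigr)\ge un^k\ge R,$$
and the adversary would have waited.

Every realization is feasible. In a merge phase, the reference schedule serves each arrival immediately. In a seed phase, it first serves the $4u$ packets of the queue that will be closed, and then those of the other queue. It also serves all packets of cost $\Gamma$ immediately, which causes no conflict.

Phase lengths are bounded, and the light backlog never exceeds $3R$.

#### The potential

Define
$$p(x)=8g+\ln\frac{\min\{\max\{x,5u\},R\}}{5u},\qquad f(q)=\int_0^qp(x)\,dx.$$
Let $\Phi$ be the sum of $f$ over the light queue lengths. The function $p$ is nondecreasing, with maximum $(k-2)g$. Thus a spare slot or a violation removes at most $(k-2)g$ from $\Phi$.

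**Lemma 4.5.** *Consider a seed or merge phase with $L$ working slots, $S$ spare slots and $N$ violations. Conditionally on the history before the phase,*
$$\mathbb E\,\Delta\Phi\ \ge\ g\,\mathbb EL-(k-2)g\,\mathbb E(S+N).$$

*Proof.* In a seed phase, both queues stay at or below $5u$, where $f$ has slope $8g$. Suppose they receive $d\le4u$ services in the working slots of the first half. The shorter queue then holds at most $(10u-d)/2$ packets.

Services other than spare-slot services and violations therefore remove at most $d+(10u-d)/2\le7u$ packets. Since $8u$ packets arrive, the net gain is at least $8gu=gL$, before charging spare slots and violations.

Now consider a merge phase. Let $d_i$ be the number of services given to $i\in G$. Then $d_z\le q_z$, and the target ends with $q_z-d_z+L$ packets. Since $f$ is convex and $f(0)=0$,
$$f(q_z-d_z+L)\ge f(q_z-d_z)+f(L).$$
Also $f(q_i)-f(q_i-d_i)\le d_i\,p(\bar q)$ for every $i\in G$. At most $L$ of these services occur in working slots, so
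$$\Delta\Phi\ge f(L)-Lp(\bar q)-(k-2)g(S+N).$$
Because $L\le U\le R$, we have $f(L)\ge L\bigl(8g+\ln(L/(5u))-1\bigr)$. Because $\bar q>u$, we have $p(\bar q)\le8g+\ln(\bar q/u)$. Hence
$$f(L)-Lp(\bar q)\ge L\Bigl(\ln\frac{L}{5\bar q}-1\Bigr). \tag{7}$$

We claim that $\mathbb EL\ge U/4$. This is the only step that uses the restriction to request bits.

Fix the scheduler's random choices. Consider a dry run lasting $U$ working slots, with the same open sets and spare slots but no light arrivals. Order $G$ by emptying time in the dry run, placing the queues that do not empty last. This order does not depend on $z$. Let $\Lambda_z$ be the total initial length of the queues up to and including $z$ in this order.

The real run has the same request bits and decisions as the dry run until the phase ends, because $z$ is nonempty in both runs up to its $q_z$-th service. If $z$ empties in the dry run, then $L+S\ge\Lambda_z$, since each slot serves at most one light packet. Otherwise $L=U\ge\Lambda_z$.

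The phase starts with a working slot and no two spare slots are adjacent, so $S\le L$. Thus $L\ge\Lambda_z/2$ in both cases. Moreover,
$$\sum_{z\in G}\frac{q_z}{U}\Lambda_z=\frac{U^2+\sum_zq_z^2}{2U}\ge\frac U2 .$$
Averaging over the scheduler's random choices proves the claim.

By (6), $\mathbb EL/(5\bar q)\ge2.75M$. The right side of (7) is convex in $L$, so Jensen's inequality shows that its expectation is at least
$$\mathbb EL\,\bigl(\ln(2.75M)-1\bigr)\ge g\,\mathbb EL.\qquad∎$$

#### Conclusion

Among the first $T$ slots, let $A_T$ count the working slots in seed and merge phases, $W_T$ the wait slots, and $N_T$ the violations. In this paragraph, $O(1)$ means bounded independently of $T$.

Sum Lemma 4.5 over the phases that begin by time $T$. Charge $(k-2)g$ for each spare slot or violation outside these phases. Since $\Phi$ and the phase lengths are bounded,
$$\mathbb EA_T\le(k-2)\bigl(T/k+\mathbb EN_T\bigr)+O(1).$$
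As $A_T+W_T\ge T-T/k$, it follows that
$$\mathbb EW_T+(k-2)\,\mathbb EN_T\ge T/k-O(1). \tag{8}$$

In Theorem 3.3 we have $N_T=0$, and the backlog exceeds $R$ in every wait slot. So (8) gives a limiting average of at least $R/k\ge\beta$. If the scheduler is deterministic, the traffic depends only on the adversary's random choices. The backlog is bounded, so the reverse Fatou lemma supplies a realization whose upper time average is at least $\beta$.

In Theorem 3.6, the total cost through slot $T$ is at least
$$RW_T+(\Gamma-1)N_T\ge R\bigl(W_T+(k-2)N_T\bigr),$$
and (8) gives the same bound.

For the comparison scheduler, serve all packets of cost $\Gamma$ on arrival, together with a longest light queue whose output is free. The light queues then see feasible traffic with pauses, and Proposition 2.3 applies. ∎

### 4.6 Proof of Corollary 3.4

The upper bound is Theorem 3.2. For the lower bound, the hypotheses give $20\le k\le n^{1/4}$ and $n\ge20^4$. Hence
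$$M\ge\frac{n^{3/4}}{60\ln n}\ge n^{1/6}\ge2\qquad\text{and}\qquad 2k\le n^{1/3}.$$
Theorem 3.3 then yields
$$\mathcal B(n,\sigma,\varepsilon)\ge\sigma n^{(k-12)/6}\ge\sigma n^{k/15}\ge\sigma n^{1/(16\varepsilon)}.\qquad∎$$

### 4.7 Proof of Proposition 3.5

The per-queue and per-port arrival bounds behind (1) and Lemma 4.2 hold here too. Let $x$ attain $F(\mathbb L)$, and put $\psi_t=1-\varphi_t$. By the Birkhoff–von Neumann theorem, $x$ is a convex combination of matchings, so $w_t\cdot(x-s_t)\le0$. Therefore
$$c\cdot(x-s_t)\le\sum_ec(e)\,\psi_t(e)\bigl(x(e)-s_t(e)\bigr).$$
For $e\in\mathbb L$, we have $\psi_t(e)=0$ after the first $b_h$ slots of $I=(t_0,t_1]$. Each such queue contributes at most $b_h$ in total.

For $e\notin\mathbb L$, we have $x(e)\le\lambda(e)$. Omit $e$ from the notation and set $\widetilde Z_t=\sigma+\lambda t-s([1,t])$. Then $0\le\widetilde Z_t\le Q_t-s_t+2\sigma$. Summation by parts gives
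$$\sum_{t\in I}\psi_t(\lambda-s_t)\le\psi_{t_1}\widetilde Z_{t_1}+2\sum_{t\in I}(\varphi_t-\varphi_{t-1})^+(Q_t+\sigma).$$

The first term is at most $b_h+3\sigma$, because $\psi_{t_1}>0$ implies $B_{t_1}<b_h$. By Lemma 4.2, applied at the $n$ inputs, the second terms sum over all queues to at most $6n(|I|+2T_1)/h$. Adding these bounds proves the proposition. ∎

## 5 Conclusions

We studied input-queued switches whose scheduler sees only which queues are empty. This information suffices for stability under all feasible adversarial traffic, and for approximate flow maximization without knowledge of the rates. When outputs can be paused, and in the parameter range of Corollary 3.4, the optimal worst-case backlog is $\sigma n^{\Theta(1/\varepsilon)}$, compared with $O(\sigma n^3/\varepsilon)$ when queue lengths are visible.

Two questions remain open. Our lower bound uses either pauses or unequal costs, so the ordinary switch with equal costs might admit a polynomial bound. It also lets the adversary observe the scheduler's decisions, so randomization might help against traffic that is fixed in advance.
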